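# On the Integrality Ratio for the Asymmetric Traveling Salesman Problem in Node-Weighted Digraphs

Claude

*Autonomous unpublished manuscript*

We prove that on unweighted and node-weighted digraphs the integrality ratio of the Held-Karp bound for asymmetric TSP is at most 3, both for tours and for paths with given endpoints. For unweighted digraphs, the previous upper bounds were about 5.83 for tours and 10.66 for paths, and the known lower bound for tours is 2. We obtain the factor 2 on these digraphs whenever some optimal fractional solution has no indegree strictly between 1 and 3/2. The proof is topological and does not give a polynomial-time algorithm.

*Key words:* asymmetric traveling salesman problem; Held-Karp relaxation; integrality ratio; arborescence; matroid; simplicial complex

**1. Introduction.** In the asymmetric traveling salesman problem (ATSP), we are given a strongly connected digraph $G=(V,E)$ with arc costs $c_e\ge 0$, and we look for a cheapest closed walk through all the vertices. In the path version, the walk must instead start at a given vertex $s$ and end at a given vertex $t$. An instance is *unweighted* if all arcs cost 1. It is *node-weighted* if there are weights $w_v\ge 0$ such that every arc entering $v$ costs $w_v$.

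The standard lower bound on the cost of a tour is due to Held and Karp [9]. For a digraph it can be written as

$$
\begin{aligned}
\min\quad & \sum_{e\in E}c_ex_e\\
\text{subject to}\quad & x(\delta^-(S))\ge 1, &&\text{for all } \varnothing\ne S\subsetneq V,\\
& x(\delta^+(v))=x(\delta^-(v)), &&\text{for all } v\in V,\\
& x_e\ge 0, &&\text{for all } e\in E.
\end{aligned}\tag{1}
$$

For paths, $x$ is required to be an $s$-$t$ flow of value 1, and the cut constraint is kept for the sets $S$ not containing $s$. In either version, we write $HK$ for the value of the relaxation and $OPT$ for the cost of a best walk.

Charikar, Goemans, and Karloff [6] constructed instances on which $OPT/HK$ approaches 2, and no worse instances are known. They made two remarks that are the starting point of this paper. The first is that their construction depends on having arcs of different costs. The second is that a half-integral solution can always be rounded at a loss of a factor of 2, by doubling it. Köhne, Traub, and Vygen [11] later showed that the lower bound of 2 holds for unweighted digraphs too. It is therefore natural to ask how close to 2 the ratio is for such digraphs, and how much half-integrality is needed to reach 2.

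Upper bounds have come slowly. Svensson [16] proved the first constant bound, 27, for node-weighted instances. For unweighted digraphs it was lowered to 13 and then to 8 by Traub and Vygen [18, 19], and to $3+2\sqrt2\approx 5.83$ by Vygen [20]. Through a reduction in [11], the last result gives $5+4\sqrt2\approx 10.66$ for paths. For arbitrary costs, the first constant is due to Svensson, Tarnawski, and Végh [17], and Hajiaghayi and Yun [7] recently obtained about 12.26 for both tours and paths. All of these results build on Svensson's method of repeatedly merging subtours.

We take a different route and obtain the bound 3 for node-weighted instances. In fact we control each vertex separately: if the fractional solution enters a vertex $d$ times, our walk enters it at most $\lceil d\rceil+1$ times. This is at most $2d$ unless $1<d<\frac32$. So for node-weighted instances, the factor 2 of [6] already follows from half-integrality of the *degrees*, whatever the values on the arcs.

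Like Asadpour et al. [2], we first choose a spanning tree and then balance it with a flow. Their tree has to be thin, and the thin trees now known to exist [13] come with an unspecified constant. We use an arborescence instead. Its indegrees are fixed, so the requirement that it can be balanced within given integer capacities concerns only its outdegrees, and it is a single matroid constraint. We show that this constraint can be met by using a topological theorem of Aharoni and Berger [1].

The main step, Proposition 3.1, is a directed analog of Win's theorem [21] on spanning trees of bounded degree, with submodular bounds in place of bounds on single vertices. For bounds on single vertices, Bansal, Khandekar, and Nagarajan [3] round fractional arborescences with an additive error of 2 in polynomial time. The closest undirected result is Hasanvand's proof [8] of a conjecture of Jackson and Wormald [10] on closed walks with few visits to each vertex. We obtain a directed version of it as Corollary 3.1.

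We do not determine the ratio for node-weighted tours, which now lies between 2 and 3. For arbitrary costs we prove only an additive bound (Theorem 3.1), which does not improve the general ratio. Our proof uses a fixed-point theorem, so it bounds the integrality ratio without giving an approximation algorithm.

The next section contains the definitions, and §3 contains the proofs. Our main result is as follows.

**Theorem 1.1.** *For every node-weighted instance of ATSP, and every feasible node-weighted instance of its path version,*

$$
OPT\le 3\,HK\qquad\text{and}\qquad OPT\le HK+2\sum_{v\in V}w_v .
$$

*If the relaxation has an optimal solution $x$ in which no vertex $v$ of positive weight satisfies $1<x(\delta^-(v))<\frac32$, then $OPT\le 2\,HK$.*

In particular, for an unweighted digraph on $n$ vertices, $OPT$ and $HK$ differ by at most $2n$.

**2. Definitions.** Digraphs are finite and have no loops. A vertex $r$, the *root*, is fixed throughout. For $U\subseteq V$, we denote by $\delta^+(U)$ and $\delta^-(U)$ the sets of arcs leaving and entering $U$, and by $\mathrm{out}(U)$ the set of *all* arcs whose tail lies in $U$. An *arborescence* is a spanning tree directed away from $r$. We identify a set of arcs with its incidence vector.

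**Definition 2.1.** For $z\in\mathbb R^E$, the *indegree* of $v$ is $d_z(v)=z(\delta^-(v))$, and its *deficiency* is $\mathrm{def}_z(v)=z(\delta^+(v))-z(\delta^-(v))$. For $U\subseteq V$, we put

$$
\mathrm{def}_z(U)=\sum_{v\in U}\mathrm{def}_z(v)=z(\delta^+(U))-z(\delta^-(U)).
$$

**Definition 2.2.** A *connected flow* is a vector $x\in\mathbb R^E_{\ge0}$ whose deficiencies are all integers and which satisfies $x(\delta^-(S))\ge1$ for every nonempty $S\subseteq V\setminus\{r\}$.

A solution of (1) is a connected flow for any choice of $r$, and a solution of the path relaxation is a connected flow for $r=s$. By Euler's theorem, an integral connected flow with all deficiencies 0 is the arc multiset of a closed walk through all vertices.

Suppose instead that the only nonzero deficiencies of an integral connected flow are $k\ge1$ at $s$ and $-k$ at $t$. Then it splits into $k$ walks from $s$ to $t$ that together visit all vertices. To see this, add $k$ copies of an arc $(t,s)$ and cut an Euler tour at these copies.

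**Definition 2.3.** A *source component* of a digraph is a strongly connected component that no arc enters. For $U\subseteq V$, we let $\sigma_G(U)$ be the number of source components of $G-U$ that do not contain $r$.

The components counted by $\sigma_G(U)$ are disjoint, and every arc of $G$ entering one of them comes from $U$. Hence every connected flow $x$ satisfies

$$
\sigma_G(U)\le x(\delta^+(U))\qquad\text{for all }U\subseteq V. \tag{2}
$$

**Definition 2.4.** A *complex* $K$ on a finite set $E$ is a nonempty family of subsets of $E$, called *faces*, that is closed under taking subsets. For $X\subseteq E$, the faces contained in $X$ form the complex $K[X]$. We let $\eta(K)$ be the largest $k$ such that the geometric realization of $K$ is $(k-2)$-connected, and $\eta(K)=\infty$ if this holds for all $k$.

Thus $\eta(K)\ge0$ always, $\eta(K)\ge1$ means that $K$ has a nonempty face, and $\eta(K)=\infty$ if $K$ is contractible. If $\eta(K)\ge j\ge 1$, every continuous map from the boundary of a simplex with $j$ vertices into $K$ extends to the whole simplex.

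If $\{e\}$ is a face, the *deletion* $K-e$ consists of the faces not containing $e$, and the *link* $K/e$ consists of those $Z\in K-e$ for which $Z\cup\{e\}\in K$. The complex $K$ is the union of $K-e$ and a cone, and these two meet in $K/e$. The standard gluing lemma (Björner [4, Lemma 10.3]) therefore gives

$$
\eta(K)\ge\min\{\eta(K-e),\ \eta(K/e)+1\}. \tag{3}
$$

**3. Good arborescences and their completion.** We begin with the topological tool, which is due to Aharoni and Berger [1]. We include a proof for completeness.

**Lemma 3.1** (Aharoni and Berger [1]). *Let $K$ be a complex on $E$, and let $N$ be a matroid on $E$ with rank function $\rho_N$. If*

$$
\eta(K[E\setminus F])\ge\rho_N(E)-\rho_N(F)
$$

*for every flat $F$ of $N$, then some base of $N$ is a face of $K$.*

*Proof.* We may assume that $\rho_N(E)\ge1$. Let $\Delta$ be the complex whose vertices are the flats other than $E$ and whose faces are the chains of such flats. It is a cone over the smallest flat, so it is contractible. Hence every continuous map from $\Delta$ to itself has a fixed point.

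We define a continuous map $\alpha:\Delta\to K$ that sends each chain $F_1\subset\cdots\subset F_j$ into $K[E\setminus F_1]$, by induction on $j$. The boundary of this chain has already been mapped into $K[E\setminus F_1]$. Since $j\le\rho_N(E)-\rho_N(F_1)\le\eta(K[E\setminus F_1])$, the map extends to the chain.

Suppose that no base is a face. Then the closure of every face is a flat other than $E$. Sending each nonempty face to its closure defines a simplicial map $\beta$ from the barycentric subdivision of $K$ to $\Delta$. Let $p$ be a fixed point of $\beta\circ\alpha$, lying in the relative interior of the chain $F_1\subset\cdots\subset F_j$. The point $\alpha(p)$ lies in the relative interior of a chain $Z_1\subset\cdots\subset Z_l$ of nonempty faces, all of them disjoint from $F_1$. As $\beta(\alpha(p))=p$, the closure of $Z_1$ is $F_1$. Thus the nonempty set $Z_1$ is both contained in $F_1$ and disjoint from it, a contradiction. □

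We will apply Lemma 3.1 to the sets of arcs that can be *discarded*. Let $H$ be a digraph on $V$ in which every vertex is reachable from $r$, and let $X$ be a set of its arcs. We denote by $K(H,X)$ the complex of all $Z\subseteq X$ such that every vertex is still reachable from $r$ in $H-Z$. When $X$ contains all the arcs, this complex is among those studied by Björner, Korte, and Lovász [5]. We need a bound for smaller sets $X$, and we obtain it by an induction on deletions and links in the manner of Meshulam [12].

**Lemma 3.2.** *If all arcs of $X$ have their tails in $U\subseteq V$, then*

$$
\eta(K(H,X))\ge|X|-|U\setminus\{r\}|-\sigma_H(U).
$$

*Proof.* Call a set of vertices a *target* if it is a singleton $\{u\}$ with $u\in U$ or a source component of $H-U$. Since $H-U$ contains no arc of $X$, deleting arcs of $X$ from $H$ does not change the targets.

Let $R$ be the set of vertices reachable from $r$ in $H-X$. Every target is strongly connected in $H-X$, so it is either contained in $R$ or disjoint from $R$. In the latter case we say that it is *missed*. Let $\varphi(H,X)$ be the number of missed targets. As $r\in R$, we have $\varphi(H,X)\le|U\setminus\{r\}|+\sigma_H(U)$. It therefore suffices to prove

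$$
\eta(K(H,X))\ge|X|-\varphi(H,X), \tag{4}
$$

which we do by induction on $|X|$. The case $X=\varnothing$ is trivial, so let $X\neq\varnothing$ and write $K=K(H,X)$.

Assume first that no target is missed. Every vertex outside $U$ is reachable in $H-U$ from a source component, so $R=V$. Then every subset of $X$ is a face, and $\eta(K)=\infty$.

Now assume that some target is missed. Follow a path in $H$ from $r$ to a missed target, and stop at the first vertex $q$ that lies in any missed target. Let $e$ be the last arc of this path whose tail is in $R$. Its head is not in $R$, so $e\in X$. The vertices after $e$ and before $q$ lie outside $R$, and by the choice of $q$ none of them is in $U$. Hence no arc of the path after $e$ belongs to $X$, and $q$ is reachable from $r$ in $H-(X\setminus\{e\})$. This shows that

$$
\varphi(H,X\setminus\{e\})\le\varphi(H,X)-1 .
$$

By induction, it follows that

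$$
\eta(K(H,X\setminus\{e\}))\ge|X|-\varphi(H,X).
$$

If $\{e\}$ is not a face of $K$, then $K=K(H,X\setminus\{e\})$ and we are done. Otherwise every vertex is reachable from $r$ in $H-e$, and we have

$$
K-e=K(H,X\setminus\{e\})\qquad\text{and}\qquad K/e=K(H-e,X\setminus\{e\}).
$$

The pair $(H-e,X\setminus\{e\})$ has the same targets and the same set $R$ as $(H,X)$. By induction, $\eta(K/e)\ge|X|-1-\varphi(H,X)$. Now (3) gives (4). □

The two lemmas combine to give arborescences whose outdegrees obey a submodular bound.

**Proposition 3.1.** *Let $g:2^V\to\mathbb Z$ be submodular with $g(\varnothing)=0$, and suppose that*

$$
g(U)\ge|U\setminus\{r\}|+\sigma_G(U)\qquad\text{for all }U\subseteq V. \tag{5}
$$

*Then $G$ has an arborescence $A$ with $|A\cap\mathrm{out}(U)|\le g(U)$ for all $U\subseteq V$.*

*Proof.* Taking $U=\varnothing$ in (5), we see that every vertex is reachable from $r$. For $Y\subseteq E$, let

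$$
h(Y)=\min\{g(U):Y\subseteq\mathrm{out}(U)\}.
$$

The function $h$ is integral and nondecreasing, and $h(\varnothing)=0$ because $g\ge0$. It is submodular because $g$ is submodular and the map $U\mapsto\mathrm{out}(U)$ preserves unions and intersections. By a theorem of Edmonds (see Schrijver [14]), the sets $I\subseteq E$ with $|Y|\le h(Y)$ for all $Y\subseteq I$ are the independent sets of a matroid $M$ with rank function

$$
\rho(X)=\min_{Y\subseteq X}\{h(Y)+|X\setminus Y|\}. \tag{6}
$$

Let $N$ be the dual of $M$. Its rank function satisfies

$$
\rho_N(E)-\rho_N(E\setminus X)=|X|-\rho(X)\qquad\text{for all }X\subseteq E. \tag{7}
$$

We verify the hypothesis of Lemma 3.1 for $N$ and $K=K(G,E)$. Let $F$ be a flat of $N$, and let $X=E\setminus F$. Adding any $e\in X$ to $F$ raises its rank in $N$, so (7) gives $\rho(X\setminus\{e\})=\rho(X)$ for every $e\in X$. It follows that the minimum in (6) is attained at $Y=X$. Indeed, if it were attained at some $Y\ne X$, then removing an element of $X\setminus Y$ would lower the rank of $X$.

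Thus $\rho(X)=g(U)$ for some $U$ with $X\subseteq\mathrm{out}(U)$. Since $K[X]=K(G,X)$, Lemma 3.2 together with (5) and (7) gives

$$
\eta(K[X])\ge|X|-g(U)=|X|-\rho(X)=\rho_N(E)-\rho_N(F).
$$

By Lemma 3.1, some base $Z$ of $N$ is a face of $K$. Its complement $E\setminus Z$ is a base of $M$ and contains an arborescence $A$. As $A$ is independent in $M$, we have $|A\cap\mathrm{out}(U)|\le h(A\cap\mathrm{out}(U))\le g(U)$ for all $U$. □

We now describe the flow that will balance the arborescence. For each vertex $v$, list the arcs entering $v$ as $e_{v,1},\ldots,e_{v,m(v)}$ in order of nonincreasing cost. Suppose that we are given nonnegative integers $q_{v,j}$ for $1\le j\le m(v)$. We call a vector $f\in\mathbb R^E_{\ge0}$ *admissible* if

$$
f(e_{v,1})+\cdots+f(e_{v,j})\le q_{v,j}\qquad\text{for all }v\text{ and }j.
$$

Nested bounds of this kind go back to Shmoys and Tardos [15].

These bounds are the capacities of a network $D$. The network contains $V$ and, for each $v$, new nodes $v_1,\ldots,v_{m(v)}$. We put $v_{m(v)+1}=v$. For each $j\le m(v)$, there is an arc from the tail of $e_{v,j}$ to $v_j$ and an arc from $v_j$ to $v_{j+1}$, both of capacity $q_{v,j}$. The arc $e_{v,j}$ of $G$ corresponds to the path in $D$ from its tail through $v_j,v_{j+1},\ldots$ to $v$. In this way, the admissible vectors correspond exactly to the flows in $D$ that respect the capacities and are conserved at the new nodes.

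For $U\subseteq V$, let $\kappa(U)$ be the minimum total capacity of the arcs entering $W$, over all node sets $W$ of $D$ with $W\cap V=U$. The function $\kappa$ is integral, and $\kappa(\varnothing)=0$. It is also submodular. Indeed, if $W$ and $W'$ attain the minima for $U$ and $U'$, then $W\cup W'$ and $W\cap W'$ are candidates for $U\cup U'$ and $U\cap U'$, and cut capacity is submodular. Finally, the path of each arc in $\delta^-(U)$ enters every candidate $W$ for $U$, so

$$
\kappa(U)\ge f(\delta^-(U))\qquad\text{for every admissible }f. \tag{8}
$$

**Lemma 3.3.** *Let $b\in\mathbb Z^V$ satisfy $b(V)=0$ and $b(U)+\kappa(U)\ge\sigma_G(U)$ for all $U\subseteq V$. Then there are an arborescence $A$ and an integral admissible vector $f$ such that $A+f$ has deficiency $b_v$ at every vertex $v$.*

*Proof.* The function $g(U)=|U\setminus\{r\}|+b(U)+\kappa(U)$ satisfies the hypotheses of Proposition 3.1. Let $A$ be the resulting arborescence. Exactly $|U\setminus\{r\}|$ arcs of $A$ have their heads in $U$, so

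$$
\mathrm{def}_A(U)-b(U)=|A\cap\mathrm{out}(U)|-|U\setminus\{r\}|-b(U)\le\kappa(U). \tag{9}
$$

Give each $v\in V$ the demand $\mathrm{def}_A(v)-b_v$, and give the new nodes of $D$ demand 0. The demands are integers and sum to 0. By (9), the total demand of any node set of $D$ is at most the capacity entering it. By the theorem of Gale and Hoffman (see [14]), $D$ has an integral flow within its capacities whose net inflow at each node equals the demand. The corresponding admissible vector $f$ satisfies $\mathrm{def}_f(v)=b_v-\mathrm{def}_A(v)$ for all $v$. □

It remains to choose the capacities from a fractional solution. This gives our rounding theorem, which holds for arbitrary nonnegative costs.

**Theorem 3.1.** *Let $x$ be a connected flow, and let $\mu_v$ be the largest cost of an arc entering $v$ in the support of $x$ (or 0 if there is none). There is an integral connected flow $z$, supported within the support of $x$ and with the same deficiencies as $x$, such that*

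(i) *$d_z(v)\le\lceil d_x(v)\rceil+1$ for all $v\ne r$, and $d_z(r)\le\lfloor d_x(r)\rfloor$;*

(ii) *$\sum_ec_ez_e\le\sum_ec_ex_e+2\sum_v\mu_v$.*

*Proof.* Delete all arcs outside the support of $x$ from $G$. Obtain a vector $y$ with $0\le y\le x$ by lowering the values of $x$ on the arcs entering $r$ by a total of $d_x(r)-\lfloor d_x(r)\rfloor$, which is less than 1. Put

$$
q_{v,j}=\lceil y(e_{v,1})+\cdots+y(e_{v,j})\rceil\qquad\text{and}\qquad b_v=\mathrm{def}_x(v).
$$

Then $y$ is admissible. By (8) and (2), for every $U\subseteq V$,

$$
b(U)+\kappa(U)\ge x(\delta^+(U))-x(\delta^-(U))+y(\delta^-(U))>x(\delta^+(U))-1\ge\sigma_G(U)-1 .
$$

The left-hand side is an integer, so it is at least $\sigma_G(U)$. Let $A$ and $f$ be given by Lemma 3.3, and let $z=A+f$. This vector has the deficiencies of $x$, and it is a connected flow because it contains an arborescence.

Admissibility gives $d_f(v)\le\lceil d_y(v)\rceil$ for every $v$. The arborescence enters each $v\ne r$ once and does not enter $r$. This proves (i).

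For (ii), fix $v$ and write $m=m(v)$, $e_j=e_{v,j}$, $c_j=c_{e_j}$, and $c_{m+1}=0$. Summation by parts gives

$$
\begin{aligned}
\sum_{j=1}^m c_jf(e_j)&=\sum_{j=1}^m(c_j-c_{j+1})\sum_{i\le j}f(e_i)\\
&\le\sum_{j=1}^m(c_j-c_{j+1})\Bigl(1+\sum_{i\le j}x(e_i)\Bigr)=\mu_v+\sum_{j=1}^mc_jx(e_j).
\end{aligned}
$$

The arc of $A$ entering $v$, if there is one, costs at most $\mu_v$. Summing over $v$ proves (ii). □

The term $+1$ in (i) cannot be dropped. The bidirected Petersen graph has the connected flow $x\equiv\frac13$, whose indegrees are all 1, and it has no Hamiltonian cycle.

For node-weighted costs, Theorem 3.1 yields Theorem 1.1 in the following more general form.

**Theorem 3.2.** *Suppose that the costs are node-weighted, and let $x$ be a connected flow of cost $C$. There is an integral connected flow with the same deficiencies as $x$ whose cost is at most*

$$
C+2\sum_{v\ne r}w_v\le3C .
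$$

*Its cost is at most $2C$ if no vertex $v$ of positive weight satisfies $1<d_x(v)<\frac32$.*

*Proof.* Let $z$ be given by Theorem 3.1. Its cost is $\sum_vw_vd_z(v)$, while $C=\sum_vw_vd_x(v)$. At the root, $d_z(r)\le d_x(r)$. At any other vertex $v$, the number $d=d_x(v)$ is at least 1, and

$$
d_z(v)\le\lceil d\rceil+1\le d+2\le 3d .
$$

This proves the first claim. For the second, we check that $\lceil d\rceil+1\le2d$ for all the permitted values of $d$. For $d=1$, both sides equal 2. For $\frac32\le d\le2$, the left-hand side equals 3. For $d>2$, it is at most $d+2<2d$. □

Theorem 1.1 follows by taking $x$ to be an optimal solution of the tour or path relaxation and using the remarks after Definition 2.2. The same remarks show that the bounds of Theorem 3.2 hold for covering a node-weighted digraph by $k$ walks from $s$ to $t$, for any $k$.

Lemma 3.3 also has a consequence that involves no linear program. For $T\subseteq V$, let $\Gamma(T)$ be the set of heads of the arcs leaving $T$.

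**Corollary 3.1.** *Let $G$ be strongly connected and let $k\ge2$ be an integer. Suppose that for every nonempty $T\subsetneq V$, the digraph $G[T]$ has at most $(k-1)|\Gamma(T)|$ source components. Then $G$ has a closed walk through all vertices that enters each vertex at most $k$ times.*

*Proof.* Take $b=0$ and $q_{v,j}=k-1$ for all $v$ and $j$. We have $\sigma_G(\varnothing)=\sigma_G(V)=0$. For any other $U$, let $T=V\setminus U$. For each vertex of $\Gamma(T)$, put the value $k-1$ on one arc from $T$ to that vertex. The resulting vector is admissible, so (8) gives $\kappa(U)\ge(k-1)|\Gamma(T)|\ge\sigma_G(U)$. By Lemma 3.3, there is an integral connected flow $A+f$ with all deficiencies 0 and all indegrees at most $k$. □

With $k$ in place of $k-1$, the condition of Corollary 3.1 is necessary. A closed walk through all vertices enters $T$ at least once for each source component of $G[T]$, and it leaves $T$ equally often, each time to a vertex of $\Gamma(T)$. For bidirected graphs, the corollary gives the theorem of Hasanvand [8] that every $\frac1{k-1}$-tough graph has a closed walk through all vertices that visits each at most $k$ times.

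**References**

[1] Aharoni, R., E. Berger. 2006. The intersection of a matroid and a simplicial complex. *Trans. Amer. Math. Soc.* **358** 4895–4917.

[2] Asadpour, A., M. X. Goemans, A. Mądry, S. Oveis Gharan, A. Saberi. 2017. An $O(\log n/\log\log n)$-approximation algorithm for the asymmetric traveling salesman problem. *Oper. Res.* **65** 1043–1061.

[3] Bansal, N., R. Khandekar, V. Nagarajan. 2009. Additive guarantees for degree-bounded directed network design. *SIAM J. Comput.* **39** 1413–1431.

[4] Björner, A. 1995. Topological methods. R. L. Graham, M. Grötschel, L. Lovász, eds. *Handbook of Combinatorics*. Elsevier, Amsterdam, 1819–1872.

[5] Björner, A., B. Korte, L. Lovász. 1985. Homotopy properties of greedoids. *Adv. Appl. Math.* **6** 447–494.

[6] Charikar, M., M. X. Goemans, H. Karloff. 2006. On the integrality ratio for the asymmetric traveling salesman problem. *Math. Oper. Res.* **31** 245–252.

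[7] Hajiaghayi, M., C. Yun. 2026. A common improved bound for asymmetric TSP and path TSP. arXiv:2611.18498.

[8] Hasanvand, M. 2022. Spanning trees and spanning closed walks with small degrees. *Discrete Math.* **345** 112998.

[9] Held, M., R. M. Karp. 1970. The traveling-salesman problem and minimum spanning trees. *Oper. Res.* **18** 1138–1162.

[10] Jackson, B., N. C. Wormald. 1990. $k$-walks of graphs. *Australas. J. Combin.* **2** 135–146.

[11] Köhne, A., V. Traub, J. Vygen. 2020. The asymmetric traveling salesman path LP has constant integrality ratio. *Math. Programming* **183** 379–395.

[12] Meshulam, R. 2003. Domination numbers and homology. *J. Combin. Theory Ser. A* **102** 321–330.

[13] OpenAI. 2026. The strong thin tree conjecture. Preprint, github.com/openai/math.

[14] Schrijver, A. 2003. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, Berlin.

[15] Shmoys, D. B., É. Tardos. 1993. An approximation algorithm for the generalized assignment problem. *Math. Programming* **62** 461–474.

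[16] Svensson, O. 2015. Approximating ATSP by relaxing connectivity. *Proc. 56th Annual IEEE Sympos. Foundations Comput. Sci.*, 1–19.

[17] Svensson, O., J. Tarnawski, L. A. Végh. 2020. A constant-factor approximation algorithm for the asymmetric traveling salesman problem. *J. ACM* **67** Article 37.

[18] Traub, V., J. Vygen. 2022. An improved approximation algorithm for the asymmetric traveling salesman problem. *SIAM J. Comput.* **51** 139–173.

[19] Traub, V., J. Vygen. 2025. *Approximation Algorithms for Traveling Salesman Problems*. Cambridge University Press, Cambridge, UK.

[20] Vygen, J. 2026. Better approximation guarantee for asymmetric TSP. arXiv:2603.14334.

[21] Win, S. 1989. On a connection between the existence of $k$-trees and the toughness of a graph. *Graphs Combin.* **5** 201–205.
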